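\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp Asymptotics for Bivariate Bonferroni-type Bounds at Central Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(S,T)$ take values in $\{0,\dots,m\}\times\{0,\dots,n\}$, with $u/m$ and $v/n$ bounded away from $0$ and $1$. We show that the best bounds on $P(S\ge u,T\ge v)$ from the binomial moments of order up to $(k,l)$ have worst-case width
$$1-\exp\{-(8G/\pi^3+o(1))\log(m/k)\log(n/l)\},$$
where $G$ is Catalan's constant. Here the two logarithms tend to infinity at comparable rates, and $k,l$ grow faster than they do. For bounds that are sums of two products of univariate expressions, the best constant is the larger number $1/\pi$. When $\log m\asymp\log n$, we also show that the smallest downward closed set of moments giving width below $1$ has $(1+o(1))\pi^{-2}\log m\log n$ elements, and we give explicit sets that are nearly optimal in both size and exponent. The proofs relate inequalities on sample points to a Monge--Amp\`ere problem.

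\medskip
\noindent\emph{Keywords:} bivariate binomial moments, Fr\'echet-type inequality, Bonferroni-type inequalities, amoeba, Monge--Amp\`ere equation
\end{abstract}

\section{Introduction}

Ding and Seneta (2015) carried the inequalities of Fr\'echet, Gumbel and Chung, in the form given by Hoppe and Seneta (2012), over to a random pair $(S,T)$ on $\Gamma=\{0,\dots,m\}\times\{0,\dots,n\}$. Their bounds on $P(S\ge u,T\ge v)$ are linear in the binomial moments
$$S_{i,j}=E\binom Si\binom Tj ,$$
which are the Bonferroni sums when $S$ and $T$ count occurrences in two sets of events. Before expectation is taken, each of these bounds is a function of $S$ times a function of $T$, up to an additive constant.

Their work raises three questions. How good can a bound of a given order be? Is anything lost by the multiplicative form? And which moments should be used? The last arises in their \S3.5, where the range $i\le k$, $j\le l$ is set against the range $i+j\le w$ of M\'adi-Nagy and Pr\'ekopa. We answer all three asymptotically, in the worst case over distributions, for thresholds in the central range.

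Call a subset of $\mathbb Z_+^2$ or of $[0,\infty)^2$ \emph{hereditary} if it is closed under decreasing either coordinate. For a finite non-empty hereditary $I\subset\mathbb Z_+^2$, let $V_I$ be the span of $\binom si\binom tj$, $(i,j)\in I$. For any $a,b$, this is also the span of $(s-a)^i(t-b)^j$, $(i,j)\in I$. Put
$$H=\{(s,t)\in\Gamma:s\ge u,\ t\ge v\}.$$
The linear lower bounds on $P(S\ge u,T\ge v)$ that use the moments in $I$ are the quantities $Eq(S,T)$ with $q\in V_I$ and $q\le 1_H$ on $\Gamma$. We measure their strength by
\begin{align}
\gamma(I)&=\max\{c:\ q\le 1_H\le q+1-c\text{ on }\Gamma\text{ for some }q\in V_I\},\label{gamma}\\
\rho(I)&=\max\{c:\ q\le 1_H\text{ on }\Gamma\text{ and }q\ge c\text{ on }H\text{ for some }q\in V_I\}.\label{rho}
\end{align}
Clearly $0\le\gamma\le\rho$. By linear programming duality, as in Linial and Nisan (1990), $1-\gamma(I)$ is the largest value of $P(H)-P'(H)$ over pairs of distributions sharing the moments in $I$. It is thus the worst-case gap between the best upper and the best lower bound. Likewise $\rho(I)$ is the least value of $P'(H)$ over such pairs with $P(H)=1$. It is what the best Fr\'echet-type (lower) bound is guaranteed to return when the event is certain. If $\rho(I)=0$, the same moments can come from probability $0$ and from probability $1$.

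In one variable, $\gamma$ and $\rho$ are of order $k/m$ and $k^2/m$ while these are small (see \S2.1). The multiplicative form suggests that in two variables such quantities should multiply. In fact their logarithms multiply. For the moments of order up to $(k,l)$, under the conventions below and provided $k,l$ outgrow the logarithms shown, Theorem 1 gives
$$\log\frac1\gamma\sim\frac{8G}{\pi^3}\log\frac mk\,\log\frac nl,\qquad
\log\frac1\rho\sim\frac{8G}{\pi^3}\log\frac m{k^2}\,\log\frac n{l^2}.$$
Here $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$, and $8G/\pi^3=0.2363\ldots$. Theorem 2 shows that if $q$ must be a sum of two products, the constant becomes $1/\pi=0.3183\ldots$. Theorem 3 finds, to first order, the least size of a hereditary set with $\rho>0$, and identifies a nearly optimal choice of moments. Theorem 4 gives the exponent for convex sets of moments of logarithmic order, apart from those of critical area.

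The closest earlier work concerns polynomials whose sign represents the conjunction of two majority functions, which is the case of median thresholds with $m=n$. In our notation, Minsky and Papert (1969) showed that $\rho(I)=0$ for fixed $I$ and large $n$. Beigel, Reingold and Spielman (1995) showed that total order $O(\log n)$ makes $\rho$ positive, using a sum of two products. Sherstov (2013) proved that order $\log n$ is necessary. Exponents of order $\log^2n$ appear in the margin estimates of Klivans and Servedio (2008) and in the sign-rank bound of Bun, Mande and Thaler (2019), so the order of magnitude in Theorem 1 is to be expected. We have not found in the literature the exact exponents, the gap between product bounds and general bounds, or a result like Theorem 3, which counts moments without restricting their total order.

Our main outside tool is an inequality of Passare and Rullg{\aa}rd (2004). It is an equality for Harnack curves (Mikhalkin and Rullg{\aa}rd, 2001), and the signs in our construction are the usual Harnack signs from Viro's patchworking.

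\medskip\noindent\textbf{Conventions.} Throughout, $u/m$ and $v/n$ lie in $[\eta,1-\eta]$ for a fixed $\eta>0$. Each asymptotic statement involves two numbers $L_1,L_2$, which \emph{tend to infinity with $L_1/L_2$ bounded away from $0$ and $\infty$}. We write $L=\max(L_1,L_2)$ and $\Lambda=L_1L_2$. Logarithms are natural, and $|K|$ is the area of a plane region $K$.

\section{Basic Facts on Polynomials and Convex Potentials}

\subsection{Two Univariate Lemmas}

For odd $r\ge1$ consider the even polynomial of degree $r-1$
$$w_r(z)=\frac{\sin(r\arcsin(z/r))}{z}=\prod_{1\le j<r/2}\Big(1-\frac{z^2}{r^2\sin^2(j\pi/r)}\Big).$$
The first form gives $|w_r(z)|\le\min(1,1/|z|)$ on $[-r,r]$. Since $r\sin(j\pi/r)\ge2j$, the second gives $|w_r(z)|\ge1-\pi^2/96>0.89$ for complex $|z|\le\frac12$.

\begin{lemma}\label{disc}
If $p$ has degree at most $k$ and $|p(j)|\le1$ for all integers $|j|\le k+1$, then $|p(z)|\le8$ for complex $|z|\le\frac12$.
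\end{lemma}

\begin{proof}
Take $r\in\{k,k+1\}$ odd, and interpolate $pw_r$ at $-r,\dots,r$. For $|z|\le\frac12$, the Lagrange polynomial of the node $j$ has modulus
$$\frac{|z|}{|z-j|}\,\frac{(r!)^2}{(r+j)!\,(r-j)!}\prod_{i=1}^r\Big|1-\frac{z^2}{i^2}\Big|\le\frac{3/2}{\max(1,|j|)}.$$
Hence $|p(z)w_r(z)|\le\frac32(1+\pi^2/3)<8\times0.89$.
\end{proof}

\begin{corollary}\label{bidisc}
Let $q$ have degree at most $k$ in $s$ and $l$ in $t$. Then
\begin{equation}\label{64}
|q(u+x,v+y)|\le64\quad\text{for complex }|x|\le A_0,\ |y|\le B_0
\end{equation}
in each of the following cases, with $B_0$ defined from $n,l$ as $A_0$ is from $m,k$:

(a) $|q|\le1$ on $\Gamma$, and $A_0=\frac12\lfloor\eta m/(k+1)\rfloor$;

(b) $|q|\le1$ on $H$, and $A_0=\frac14\lfloor\eta m/(2k+1)^2\rfloor$.
\end{corollary}

\begin{proof}
Substitute $s=u+2A_0z$ in (a) and $s=u+4A_0z^2$ in (b), and similarly for $t$. Apply Lemma \ref{disc} in each variable in turn.
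\end{proof}

\begin{lemma}\label{amp}
Let $r$ be odd. In each case below there is a polynomial $X$ of degree less than $2r$ with the stated values on $\{0,\dots,m\}$.

(a) If $r\le m$: $1\le|X(s)|\le6m/r$, and $X(s)>0$ exactly when $s\ge u$.

(b) If $r^2\le m$: $1\le X(s)\le36m/r^2$ for $s\ge u$, and $X(s)\le-1$ for $s<u$.
\end{lemma}

\begin{proof}
The odd polynomial $W(z)=\int_0^zw_r^2$ satisfies $\frac23\min(z,\frac12)\le W(z)\le2$ on $[0,r]$. Also $W(\ii z)^2\le-z^2$ for real $z$, because $w_r\ge1$ on the imaginary axis. Put $x=s-u+\frac12$, so that $\frac12\le|x|\le m$. Take $X=(3m/r)W(rx/m)$ in (a), and $X=(9m/r^2)W(r\sqrt{x/m})^2$ in (b).
\end{proof}

The univariate orders quoted in \S1 follow from Lemma \ref{amp} in one direction, and from Lemma \ref{disc} with Cauchy's estimate for $q(u)-q(u-1)$ in the other.

\subsection{The Variational Problem}

The Monge--Amp\`ere measure of a convex function $\varphi$ assigns to a Borel set $B$ the area of its subgradient image $\partial\varphi(B)$. Its absolutely continuous part has density $\det D^2\varphi$, the Hessian existing almost everywhere. The measure is weakly continuous under locally uniform convergence (see Guti\'errez, 2001).

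Let $K\subset[0,\infty)^2$ be closed, convex and hereditary, with non-empty interior. Let $\mathcal C(K)$ be the class of bounded convex functions on $(0,1)^2$ such that
\begin{equation}\label{class}
\nabla\varphi\in K\quad\text{and}\quad\det D^2\varphi\ge\pi^{-2}\quad\text{almost everywhere}.
\end{equation}
Write $\osc\varphi=\sup\varphi-\inf\varphi$, taken over the unit square, and put
$$J(K)=\inf\{\osc\varphi:\varphi\in\mathcal C(K)\}.$$
We call $\varphi$ \emph{strict} if it is smooth and convex, with $\det D^2\varphi>\pi^{-2}$, on a neighbourhood of $[0,1]^2$. We call it \emph{separable} if $\varphi(\sigma)=\varphi_1(\sigma_1)+\varphi_2(\sigma_2)$.

\begin{lemma}\label{smooth}
Let $\varphi\in\mathcal C(K)$ and $\varepsilon>0$. There is a strict $\tilde\varphi$ such that $\osc\tilde\varphi\le\osc\varphi+\varepsilon$ and $\nabla\tilde\varphi([0,1]^2)$ lies in the interior of $(1+\varepsilon)K$.
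\end{lemma}

\begin{proof}
Let $o=(\frac12,\frac12)$ and let $\xi_0$ be interior to $K$. Take $\theta<1$ near $1$, a small $\delta>0$, and a mollifier $\omega$ of sufficiently small support. Put
$$\tilde\varphi(\sigma)=\theta^{-3}(\varphi*\omega)(o+\theta(\sigma-o))+\delta\,\xi_0\cdot\sigma .$$
The function $\sqrt{\det}$ is concave and increasing on positive semidefinite $2\times2$ matrices, and the singular part of $D^2\varphi$ is positive semidefinite. So convolution preserves (\ref{class}). Hence $\det D^2\tilde\varphi\ge\theta^{-2}\pi^{-2}$ and $\nabla\tilde\varphi\in\theta^{-2}K+\delta\xi_0$, while $\osc\tilde\varphi\le\theta^{-3}\osc\varphi+O(\delta)$.
\end{proof}

Identity 2 of Section 6 provides a continuous convex function $\Phi$ on $[-1,1]^2$, even in each variable and smooth inside, with
\begin{equation}\label{Phi}
\det D^2\Phi=\pi^{-2},\qquad\Phi=0\text{ on the boundary},\qquad\Phi(0)=-8G/\pi^3 .
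\end{equation}

\begin{lemma}\label{value}
$J([0,\infty)^2)=8G/\pi^3$. Every separable $\varphi\in\mathcal C([0,\infty)^2)$ has $\osc\varphi\ge1/\pi$.
\end{lemma}

\begin{proof}
The restriction of $\Phi$ shows that $J\le8G/\pi^3$. For the converse, Lemma \ref{smooth} lets us assume that $\varphi$ is strict with positive partial derivatives. Consider a point where $\varphi-\Phi$ is largest on $[0,1]^2$. It is not interior, since there $D^2\varphi\le D^2\Phi$ would give $\det D^2\varphi\le\pi^{-2}$. It is not a point of $[0,1)^2$ with $\sigma_j=0$, since there $\partial_j(\varphi-\Phi)>0$. So $\Phi$ vanishes at that point, and $\varphi(0)-\Phi(0)\le\max\varphi$, as required.

If $\varphi$ is separable, let $a,b$ be the essential infima of $\varphi_1'',\varphi_2''$. Then $ab\ge\pi^{-2}$. As $\varphi_1,\varphi_2$ are non-decreasing, $\osc\varphi\ge(a+b)/2\ge1/\pi$.
\end{proof}

\section{Fr\'echet-type Inequalities and Their Potentials}

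\subsection{From a Potential to an Inequality}

By a \emph{sum of two products} we mean a polynomial $a_1(x)b_1(y)+a_2(x)b_2(y)$.

\begin{proposition}\label{build}
Let $\varphi$ be strict, and let $O\subset[0,\infty)^2$ be a bounded set with $\nabla\varphi([0,1]^2)$ in its interior. There is $c>0$ such that, for large $L$, some real polynomial $F$ has the following properties.

(i) Each of its monomials $x^iy^j$ has $(i/L_2,j/L_1)\in O$.

(ii) For real $x,y$ with $1\le|x|\le e^{L_1}$ and $1\le|y|\le e^{L_2}$,
$$c\,e^{-\Lambda\osc\varphi}\le|F(x,y)|\le1,$$
and $F(x,y)>0$ exactly when $x>0$ and $y>0$.

(iii) If $\varphi$ is separable and $O$ is a product of intervals, $F$ is a sum of two products.
\end{proposition}

\begin{proof}
Let $\psi(\xi)=\max_\sigma(\xi\cdot\sigma-\varphi(\sigma))$, the maximum being over a closed square slightly larger than $[0,1]^2$. For $\alpha=(i,j)\in\mathbb Z^2$ put $\xi_\alpha=(i/L_2,j/L_1)$, and define
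\begin{equation}\label{F}
F_0(x,y)=\sum_{\xi_\alpha\in O}(-1)^{(i+1)(j+1)}e^{-\Lambda\psi(\xi_\alpha)}x^iy^j .
\end{equation}
Let $x=(-1)^ae^{L_1\sigma_1}$ and $y=(-1)^be^{L_2\sigma_2}$, with $a,b\in\{0,1\}$ and $\sigma\in[0,1]^2$. The term with index $\alpha$ has modulus $e^{\Lambda\varphi(\sigma)}e^{-\Lambda B(\xi_\alpha)}$, where
$$B(\xi)=\psi(\xi)+\varphi(\sigma)-\xi\cdot\sigma .$$
Its sign is $\pm(-1)^{(i+1+b)(j+1+a)}$, with the plus sign exactly when $a=b=0$.

The function $B$ is convex and non-negative, and vanishes at $\xi^*=\nabla\varphi(\sigma)$. It is smooth on a disc about $\xi^*$ of radius independent of $\sigma$, and its Hessian at $\xi^*$ is $(D^2\varphi(\sigma))^{-1}$. Put $\alpha^*=(L_2\xi_1^*,L_1\xi_2^*)$. Uniformly in $\sigma$ and for bounded $|\alpha-\alpha^*|$, we therefore have $\xi_\alpha\in O$ and
$$\Lambda B(\xi_\alpha)=\tfrac12Q(\alpha-\alpha^*)+o(1).$$
Here $Q$ is a quadratic form with $\det Q=1/\det D^2\varphi(\sigma)$. It stays in a compact set of positive definite forms of determinant less than $\pi^2$. By convexity of $B$ and boundedness of $O$, we also have $\Lambda B(\xi_\alpha)\ge c'|\alpha-\alpha^*|^2$ for every term of (\ref{F}), with $c'>0$ fixed. Hence, uniformly in $\sigma$,
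$$e^{-\Lambda\varphi(\sigma)}F_0(x,y)=\pm\,\Theta_Q\big(\alpha^*+(1+b,1+a)\big)+o(1),$$
where
\begin{equation}\label{theta}
\Theta_Q(z)=\sum_{(i,j)\in\mathbb Z^2}(-1)^{ij}e^{-Q((i,j)-z)/2}.
\end{equation}
By Identity 1 of Section 6, $\Theta_Q>0$. It is continuous in $(Q,z)$ and $2\mathbb Z^2$-periodic in $z$, so it lies between two positive constants. Dividing $F_0$ by a constant times $e^{\Lambda\max\varphi}$ gives (i) and (ii).

In case (iii), $\psi$ is separable, and the sign in (\ref{F}) equals $1-2\cdot1_{\{i\text{ even}\}}1_{\{j\text{ even}\}}$. So $F_0$ is a sum of two products.
\end{proof}

\subsection{From an Inequality to a Potential}

The \emph{amoeba} $\mathcal A_f$ of a non-zero polynomial $f$ is the set of points $(\log|x|,\log|y|)$ with $f(x,y)=0$ and $x,y\in\mathbb C\setminus\{0\}$. Its \emph{Ronkin function} $N_f(\sigma)$ is the mean of $\log|f|$ over the torus $|x|=e^{\sigma_1}$, $|y|=e^{\sigma_2}$. We use the following known facts.

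\begin{itemize}
\item $N_f$ is convex, and its subgradients lie in the Newton polygon of $f$. The components of $\mathbb R^2\setminus\mathcal A_f$ are convex, and their number is at most the number of lattice points in that polygon (Forsberg, Passare and Tsikh, 2000; Passare and Rullg{\aa}rd, 2004).
\item For every Borel set $B\subset\mathcal A_f$,
\begin{equation}\label{PR}
|\partial N_f(B)|\ge\pi^{-2}|B|
\end{equation}
(Passare and Rullg{\aa}rd, 2004; see also Mikhalkin and Rullg{\aa}rd, 2001, Corollary 2).
\item If $f$ has degrees $d_1,d_2$ in its two variables, the moduli of its coefficients sum to at most $2^{d_1+d_2}e^{N_f(0)}$ (Mahler, 1962).
\end{itemize}

\begin{lemma}\label{cover}
Let $\log A\sim L_1$ and $\log B\sim L_2$. Let $f$ be a real polynomial of degree at most $L^2$ in each variable, such that
\begin{equation}\label{signs}
f(x,y)>0,\qquad f(-x,y)<0,\qquad f(x,-y)<0,\qquad f(-x,-y)<0
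\end{equation}
for all integers $1\le x\le A$, $1\le y\le B$. Then $\mathcal A_f$ covers $[0,L_1]\times[0,L_2]$ except for a set of area $o(\Lambda)$.
\end{lemma}

\begin{proof}
We first show that (\ref{signs}) puts $(\log x,\log y)$ in $\mathcal A_f$. Otherwise $f$ has no zero on the corresponding torus, and
$$f(xe^{\ii\theta_1},ye^{\ii\theta_2})=e^{\ii(a\theta_1+b\theta_2)+h(\theta)},$$
with $a,b$ integers, $h$ continuous and periodic, and $h(0)$ real. Since $f$ is real, $\overline{h(-\theta)}$ has the same properties, and so equals $h(\theta)$. Thus $h$ is real on $\{0,\pi\}^2$. The four values in (\ref{signs}) then have signs $1,(-1)^a,(-1)^b,(-1)^{a+b}$. Their product is positive, a contradiction.

Every point of $\Pi=[5\log L,\log A]\times[5\log L,\log B]$ is therefore within $3L^{-5}$ of $\mathcal A_f$. So each component of the complement meets $\Pi$ in a convex set of inradius at most $3L^{-5}$ and perimeter $O(L)$. Such a set has area $O(L^{-4})$, and there are $O(L^4)$ components. Hence $|\Pi\setminus\mathcal A_f|=O(1)$.
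\end{proof}

\begin{proposition}\label{limit}
Fix $c>0$, and $K$ as in \S2.2. Suppose that a sequence of real polynomials $q$ satisfies:

(i) $q\ge e^{-c\Lambda}$ on $H$, and $q\le0$ on $\Gamma\setminus H$;

(ii) (\ref{64}) holds with $A_0\le\eta m$, $B_0\le\eta n$, $\log A_0\sim L_1$ and $\log B_0\sim L_2$;

(iii) each monomial $x^iy^j$ of $q(u+x,v+y)$ has $(i/L_2,j/L_1)\in K$.

\noindent Then some $\varphi\in\mathcal C(K)$ has $\osc\varphi\le c$. If each $q$ is a sum of two products, $\varphi$ can be taken separable.
\end{proposition}

\begin{proof}
Put $D=\lfloor L^{3/2}\rfloor$, $A=A_0e^{-L^{3/4}}$, $B=B_0e^{-L^{3/4}}$ and $\mu=e^{-L^{17/8}}$. Let $g$ consist of the terms of $q(u+x,v+y)$ with $i,j\le D$. By Cauchy's estimates, the omitted terms sum to $O(e^{-L^{9/4}})=o(\mu)$ on the bidisc $|x|\le A$, $|y|\le B$. Hence, for large $L$, the polynomial $f=(g-\mu)/65$ satisfies (\ref{signs}), has $|f|\le1$ on this bidisc, and has $f(1,1)\ge e^{-(c+o(1))\Lambda}$.

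Put $\varphi_L(\sigma)=N_f(L_1\sigma_1,L_2\sigma_2)/\Lambda$, and fix $\sigma\in(0,1)^2$. For large $L$, $\log|f|\le0$ on the torus in question, and $\log|f|$ is subharmonic in each variable. The Poisson kernel of the point $1$ in a disc of radius $e^z$ is at least $\tanh(z/2)$. Therefore
$$\log f(1,1)\le\tanh(L_1\sigma_1/2)\tanh(L_2\sigma_2/2)\,\Lambda\varphi_L(\sigma),$$
and so $-c-o(1)\le\varphi_L(\sigma)\le0$.

Along a subsequence, the convex functions $\varphi_L$ thus converge locally uniformly on $(0,1)^2$ to a convex $\varphi$ with $-c\le\varphi\le0$. By (iii) the subgradients of $\varphi_L$ lie in $K$, and so do the gradients of $\varphi$. By (\ref{PR}) and Lemma \ref{cover}, the Monge--Amp\`ere measure of $\varphi_L$ is at least $\pi^{-2}$ times Lebesgue measure outside a set of area $o(1)$. Weak continuity gives $\varphi\in\mathcal C(K)$.

Now let $q$, and hence $g$, be a sum of two products. For any polynomial $p$ write
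$$\Delta_p(x,y)=p(x,y)p(-x,-y)-p(x,-y)p(-x,y).$$
By the product rule for $2\times2$ determinants, $\Delta_g$ is a polynomial in $x$ times a polynomial in $y$. Put $h(x,y)=f(x,y)f(-x,-y)$, so that $N_h=2N_f$. By (\ref{signs}), the two terms of $\Delta_f$ do not cancel at the integer points considered there, so $|\Delta_f|\ge|h|$ at those points.

Fix $\sigma\in(0,1)^2$, and let $\|\cdot\|$ be the maximum modulus on the bidisc of radii $e^{L_1\sigma_1}$, $e^{L_2\sigma_2}$. Interpolate $h$ in the $j$th variable at the first $2D+1$ positive multiples of $\lfloor e^{L_j\sigma_j}/(2D+1)\rfloor$. This gives
$$e^{2\Lambda\varphi_L(\sigma)}\le\|h\|\le D^{O(D)}\|\Delta_f\|.$$
Mahler's inequality gives
$$\|\Delta_f\|\le2\|f\|^2\le2\cdot16^De^{2\Lambda\varphi_L(\sigma)}.$$
Since $D\log D=o(\Lambda)$ and $\Delta_g=65^2\Delta_f+O(\mu)$, it follows that $\Lambda^{-1}\log\|\Delta_g\|\to2\varphi(\sigma)$. The left side is a function of $\sigma_1$ plus a function of $\sigma_2$, so $\varphi$ is separable.
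\end{proof}

\section{Bounds of Order $(k,l)$}

In this section $I=\{0,\dots,k\}\times\{0,\dots,l\}$. The conventions of \S1 apply to the stated $L_1,L_2$.

\subsection{The Best Bounds}

\begin{theorem}\label{main}
(a) Let $L_1=\log(m/k)$ and $L_2=\log(n/l)$, and suppose that $\min(k,l)/L\to\infty$. Then
$$\gamma(I)=\exp\{-(8G/\pi^3+o(1))L_1L_2\}.$$

(b) Let $L_1=\log(m/k^2)$ and $L_2=\log(n/l^2)$, and suppose that $\min(k,l)/L\to\infty$. Then the same formula holds for $\rho(I)$.
\end{theorem}

\begin{proof}
Suppose that the quantity in question is at least $e^{-c\Lambda}$ along a subsequence. An optimal $q$ has $|q|\le1$ on $\Gamma$ in case (a), and on $H$ in case (b). By Corollary \ref{bidisc}, Proposition \ref{limit} applies with $K=[0,\infty)^2$. Lemma \ref{value} then gives $c\ge8G/\pi^3$.

Conversely, Lemmas \ref{smooth} and \ref{value} give a strict $\varphi$ with $\osc\varphi\le8G/\pi^3+\varepsilon$, whose gradients lie in the interior of some square $O=[0,M]^2$. Put $D=\lceil2ML\rceil$. Let $r$ and $r'$ be the largest odd integers not exceeding $k/(2D)$ and $l/(2D)$.

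In case (a), apply Proposition \ref{build} with $\log(6m/r)$ and $\log(6n/r')$ in place of $L_1$ and $L_2$. These differ from $L_1,L_2$ by $O(\log L)$, so $F$ has degree at most $D$ in each variable. Take $X(s)$ from Lemma \ref{amp}(a), and the corresponding $Y(t)$ for $n,v,r'$. Put
\begin{equation}\label{qa}
q(s,t)=\tfrac12F(X(s),Y(t)).
\end{equation}
Then $q\in V_I$. On $H$ it lies between $e^{-(\osc\varphi+o(1))\Lambda}$ and $\frac12$, and on $\Gamma\setminus H$ it lies in $[-\frac12,0]$. So $\gamma(I)\ge e^{-(\osc\varphi+o(1))\Lambda}$.

In case (b), take $X,Y$ from Lemma \ref{amp}(b). Put $A=36m/r^2$, $B=36n/r'^2$, $a(s)=2-X(s)/A$ and $b(t)=2-Y(t)/B$. For $s\in\{0,\dots,m\}$ we have $a\ge1$ and $1\le|3X/a|\le3A$, and also $a\le2$ when $s\ge u$. The same holds for $b$. Apply Proposition \ref{build} with $\log3A$ and $\log3B$, which again differ from $L_1,L_2$ by $O(\log L)$. Put
\begin{equation}\label{qb}
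q(s,t)=(ab/4)^D\,F(3X/a,\,3Y/b).
\end{equation}
This is a polynomial in $V_I$. It is negative on $\Gamma\setminus H$, and on $H$ it lies between $4^{-D}e^{-(\osc\varphi+o(1))\Lambda}$ and $1$. Since $D=o(\Lambda)$, letting $\varepsilon\to0$ completes both cases.
\end{proof}

\subsection{The Best Bounds of Product Form}

\begin{theorem}\label{product}
Restrict $q$ in (\ref{gamma}) and (\ref{rho}) to be a sum of two products. Then, under the same hypotheses, both parts of Theorem \ref{main} hold with $1/\pi$ in place of $8G/\pi^3$.
\end{theorem}

\begin{proof}
In the first paragraph of the preceding proof, Proposition \ref{limit} now yields a separable potential. So $c\ge1/\pi$ by Lemma \ref{value}.

For the converse, use the strict separable potential
$$\varphi(\sigma)=(1+\varepsilon)\frac{\sigma_1^2+\sigma_2^2}{2\pi}+\varepsilon(\sigma_1+\sigma_2),$$
whose oscillation tends to $1/\pi$ as $\varepsilon\to0$. By Proposition \ref{build}(iii), $F$ is a sum of two products, and so are (\ref{qa}) and (\ref{qb}).
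\end{proof}

\section{The Choice of Moments}

In this section $L_1=\log m$ and $L_2=\log n$. For a bounded hereditary region $K$ put
$$I_K=\{(i,j)\in\mathbb Z_+^2:(i/L_2,\,j/L_1)\in K\}.$$
This set is hereditary and has $(|K|+o(1))\Lambda$ elements.

\begin{corollary}\label{shape}
If $\varphi$ is strict and $\nabla\varphi([0,1]^2)$ lies in the interior of $K$, then $\gamma(I_K)\ge e^{-(\osc\varphi+o(1))\Lambda}$.
\end{corollary}

\begin{proof}
Let $O$ be a compact neighbourhood of $\nabla\varphi([0,1]^2)$ in the interior of $K$. Apply Proposition \ref{build} with $\log2m$ and $\log2n$. For large $L$ the exponents of $F$ lie in $I_K$. Take $q=\frac12F(2s-2u+1,\,2t-2v+1)$.
\end{proof}

\subsection{The Least Number of Moments}

Define the hereditary region
$$K_*=\{\xi\in[0,\infty)^2:\ \sinh(\pi^2\xi_1/2)\,\sinh(\pi^2\xi_2/2)\le1\}.$$
Its area is $(2/\pi^2)^2\int_0^\infty\log\coth(z/2)\,dz=\pi^{-2}$.

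\begin{theorem}\label{number}
Fix $\varepsilon>0$.

(a) For large $L$, every hereditary $I$ with at most $(1-\varepsilon)\pi^{-2}\log m\log n$ elements has $\rho(I)=0$.

(b) There are $\lambda>1$ and $M$ such that, for $K=\lambda K_*\cap[0,M]^2$ and large $L$, the set $I_K$ has at most $(1+\varepsilon)\pi^{-2}\log m\log n$ elements and
$$\gamma(I_K)\ge\exp\{-(8G/\pi^3+\varepsilon)\log m\log n\}.$$
\end{theorem}

\begin{proof}
For (b), take $\varphi(\sigma)=\theta^{-3}\Phi(o+\theta(\sigma-o))$, with $o=(\frac12,\frac12)$ and $\theta<1$ near $1$. It is strict, and $\osc\varphi\le\theta^{-3}8G/\pi^3$. By Identity 2, its gradients on $[0,1]^2$ form a compact subset of the interior of $\theta^{-2}K_*$. Apply Corollary \ref{shape} with $\lambda=\theta^{-2}$ and $M$ large.

For (a), suppose that $\rho(I)>0$ and that $I$ has $\nu\le L^2$ elements. With $q$ optimal in (\ref{rho}), put
$$f(x,y)=q(u+x,v+y)-\rho(I)/2=\sum_{(i,j)\in I}a_{ij}x^iy^j .$$
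Its degrees are less than $\nu$, so Lemma \ref{cover} applies with $A=\eta m$ and $B=\eta n$. The Newton polygon of $f$ may have area far above $\nu$, so we need to locate $\nabla N_f$ more precisely.

The region $\tilde I=I+[0,1]^2$ is hereditary and has area $\nu$. Fix $0<\delta<\frac18$. We claim that
\begin{equation}\label{claim}
\nabla N_f(\sigma)\in\frac{1+\delta}{1-4\delta}\,\tilde I
\end{equation}
for all $\sigma\in[0,L_1]\times[0,L_2]$ outside a set of area $o(\Lambda)$. Given this, (\ref{PR}) and Lemma \ref{cover} yield
$$(1-o(1))\,\pi^{-2}\Lambda\le\Big(\frac{1+\delta}{1-4\delta}\Big)^2\nu,$$
and (a) follows on taking $\delta$ small. We prove (\ref{claim}) in three steps.

\emph{Good points.} Let $\tau(\sigma)=\max_{i,j}(\log|a_{ij}|+i\sigma_1+j\sigma_2)$ and $R=(\log L)^2$, and let $e_1,e_2$ be the unit vectors. Call $\sigma$ good if $N_f$ is differentiable at $\sigma$, if $\tau$ is differentiable at $\sigma$ and at $\sigma\pm Re_j$, and if
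$$1+\partial_j\tau(\sigma+Re_j)\le(1+\delta)\big(1+\partial_j\tau(\sigma-Re_j)\big),\qquad j=1,2 .$$
Along a line parallel to $e_j$, the function $\log(1+\partial_j\tau)$ is non-decreasing with values in $[0,\log\nu]$. Its increment from $\sigma-Re_j$ to $\sigma+Re_j$ therefore has integral at most $2R\log\nu$ along the line. So the points of the rectangle that are not good have area $O(LR\log L)=o(\Lambda)$.

\emph{The dominant terms.} Fix a good $\sigma$, and let $\nabla\tau(\sigma)=(i_0,j_0)$. Rescale $x$, $y$ and $f$ so that $\sigma=0$ and $\max|a_{ij}|=|a_{i_0j_0}|=1$. By symmetry assume $i_0\le j_0$, and put $\kappa=j_0+1$. Convexity gives
$$\log|a_{ij}|\pm iR\le\tau(\pm Re_1)\le\pm R\,\partial_1\tau(\pm Re_1),$$
and goodness gives $|\partial_1\tau(\pm Re_1)-i_0|\le\delta\kappa$. The same holds in the second variable. Hence
$$|a_{ij}|\le e^{-R(d-\delta\kappa)},\qquad\text{where }d=\max(|i-i_0|,|j-j_0|).$$
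Let $g$ consist of the terms of $f$ with $d\le2\delta\kappa$. Every other term has $|a_{ij}|\le e^{-Rd/2}$ and $i,j\le d/\delta$. So for large $L$,
\begin{equation}\label{tail}
|f-g|\le L^2e^{-\delta\kappa R/2}\quad\text{for complex }|x|,|y|\le L .
\end{equation}
Let $d_1,d_2\le2\kappa$ be the degrees of $g$ in $x$ and $y$. Some term of $g$ has exponent $(d_1,j)\in I$, and $j\ge d_2-4\delta\kappa$. Since $\kappa\le d_2+1$,
\begin{equation}\label{corner}
\big(d_1+1,\ (1-4\delta)(d_2+1)\big)\in\tilde I .
\end{equation}

\emph{Counting zeros.} By Jensen's formula, $\partial_1N_f(0)$ is the mean over $|y|=1$ of the number $Z(y)$ of zeros of $f(\cdot,y)$ in $|x|<1$. The coefficient $p(y)$ of $x^{i_0}$ in $g$ has degree at most $2\kappa$ and has a coefficient of modulus $1$. So its Mahler measure is at least $2^{-2\kappa}$.

Discard the $y$ within $L^{-5}$ of a root of $p$. They have measure $O(L^{-3})$, and contribute $o(1)$ to the mean because $Z\le L^2$. For the remaining $y$, each root $y'$ satisfies $|y-y'|\ge\frac12L^{-5}\max(1,|y'|)$. Hence $|p(y)|\ge(4L^5)^{-2\kappa}$, which for large $L$ is more than twice the bound in (\ref{tail}).

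For such $y$, write $M_f(r)$ and $M_g(r)$ for the maximum moduli on $|x|=r$. Since $M_g(1)\ge|p(y)|$ and $M_g(L)\le L^{d_1}M_g(1)$, we obtain $M_f(L)\le4L^{d_1}M_f(1)$. On the other hand, the Blaschke factor of the disc $|x|<L$ at a zero in $|x|<1$ has modulus at most $2/L$ on $|x|=1$. So $M_f(1)\le(2/L)^{Z(y)}M_f(L)$, and
$$Z(y)\le\frac{d_1\log L+\log4}{\log(L/2)} .$$
Thus $0\le\partial_1N_f(0)\le(1+\delta)(d_1+1)$ for large $L$. The same argument gives $0\le\partial_2N_f(0)\le(1+\delta)(d_2+1)$. With (\ref{corner}), this proves (\ref{claim}).
\end{proof}

\subsection{Convex Sets of Moments}

\begin{theorem}\label{convex}
Let $K$ be a fixed compact, convex, hereditary region with non-empty interior. If $|K|<\pi^{-2}$, then $\gamma(I_K)=\rho(I_K)=0$ for large $L$. If $|K|>\pi^{-2}$, then $J(K)$ is finite, and both $\gamma(I_K)$ and $\rho(I_K)$ equal
$$\exp\{-(J(K)+o(1))\log m\log n\}.$$
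\end{theorem}

\begin{proof}
The first assertion follows from Theorem \ref{number}(a). For the second, the degrees in $I_K$ are $O(L)$. So Corollary \ref{bidisc}(b) and Proposition \ref{limit} give $\liminf\Lambda^{-1}\log(1/\rho(I_K))\ge J(K)$.

Choose $\lambda<1$ with $|\lambda K|\ge\pi^{-2}$. By the theorem of Brenier (1991), there is a convex $\varphi_0$ whose gradient carries the uniform distribution on the unit square to that on $\lambda K$. Then $|\partial\varphi_0(B)|\ge|\lambda K|\,|B|$ for Borel $B$, so $\varphi_0\in\mathcal C(\lambda K)$. In particular $J(K)$ is finite.

Let $\varphi\in\mathcal C(K)$ and $0<\delta<1$. By concavity of $\sqrt{\det}$,
$$(1-\delta)\varphi+\delta\varphi_0\in\mathcal C\big((1-\delta+\delta\lambda)K\big).$$
Lemma \ref{smooth} now gives strict potentials, with gradients interior to $K$, whose oscillation is at most $J(K)+\varepsilon$ for any given $\varepsilon>0$. Corollary \ref{shape} and $\gamma\le\rho$ complete the proof.
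\end{proof}

\subsection{Comparison}

The Fr\'echet-type bound in Theorem 4 of Ding and Seneta (2015) is a constant plus a single product. Take $m=n=2u-1$, $u=v\ge4$ and $1\le k=l<u$. When $S=T=u$ surely, the value of that bound is at most
$$1-\frac{\binom mk\binom{u-1}k}{\binom uk^2}\le1-\Big(\frac74\Big)^k\Big(1-\frac ku\Big)<0 .$$
So it needs order linear in $m$ before it is positive whenever the event is certain. Theorem \ref{product} shows that no other choice of univariate factors reaches the optimum, and that the construction of Beigel, Reingold and Spielman (1995) does not either. Under the hypotheses of that theorem, sums of two products lose a factor of at least $e^{0.08L_1L_2}$ for large $L$.

By Theorem \ref{convex}, the range $i\le k$, $j\le l$ with $k\asymp l$ and the range $i+j\le w$ begin to give $\rho>0$ at asymptotically the same number of moments. By Theorem \ref{number}(a), no hereditary set does so with asymptotically fewer. This includes sets that add marginal moments of high order.

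The hyperbolic sets of Theorem \ref{number}(b) have nearly this least size. Yet by Theorem \ref{main}, their exponent is within $\varepsilon$ of what can be obtained from all moments up to any orders $k=m^{o(1)}$, $l=n^{o(1)}$ together.

\section{Analytic Identities}

Neither identity is new. The first is a form of a classical factorization of theta series going back to Kronecker. Up to affine changes, the function in the second is the entropy function for domino tilings of Cohn, Kenyon and Propp (2001). We include direct proofs.

\medskip\noindent\textbf{Identity 1.} Let $Q(x,y)=Ax^2+C(y+\beta x)^2$, with $A,C>0$ and $AC=\pi^2$. Then the series (\ref{theta}) satisfies
$$\Theta_Q(z)=\sqrt{\frac{2\pi}C}\;\Big|\sum_{r\in\mathbb Z}\exp\big\{-A(r-z_1/2)^2+\pi\ii\beta r^2-\pi\ii r(z_2+\beta z_1)\big\}\Big|^2 .$$
Consequently $\Theta_Q>0$ on $\mathbb R^2$ for every positive definite $Q$ with $\det Q<\pi^2$.

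\begin{proof}
Write the summation index in (\ref{theta}) as $(a,b)$, and put $c_a=z_2-\beta(a-z_1)$. Poisson summation in $b$ gives
$$\sum_b(-1)^{ab}e^{-C(b-c_a)^2/2}=\sqrt{\frac{2\pi}C}\sum_re^{-2A(r-a/2)^2-2\pi\ii(r-a/2)c_a}.$$
Multiply by $e^{-A(a-z_1)^2/2}$, sum over $a$, and put $a=r+s$. The exponent becomes
$$-A(r-z_1/2)^2-A(s-z_1/2)^2+\pi\ii\beta(r^2-s^2)-\pi\ii(r-s)(z_2+\beta z_1),$$
so the double sum factorizes as stated.

If $\det Q<\pi^2$, write $Q=cQ_0$ with $c<1$ and $\det Q_0=\pi^2$. Then $e^{-Q/2}$ is the convolution of $e^{-Q_0/2}$ with a positive Gaussian function. So $\Theta_Q$ is the convolution of $\Theta_{Q_0}$ with that function. Since $\Theta_{Q_0}$ is non-negative and not identically zero, $\Theta_Q>0$.
\end{proof}

\noindent\textbf{Identity 2.} For $|a|,|b|\le\pi/2$ put
$$U(a,b)=-\int_a^{\pi/2}\arsinh(\tan\theta\cos b)\,d\theta,\qquad
\Phi(\sigma)=\frac4{\pi^3}\,U\Big(\frac{\pi\sigma_1}2,\frac{\pi\sigma_2}2\Big).$$
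Then $\Phi$ is convex, is even in each variable, and satisfies (\ref{Phi}). Its gradient maps $(0,1)^2$ into the interior of $K_*$.

\begin{proof}
The integrand is odd in $\theta$ and even in $b$, with at most logarithmic singularities. So $U$ is continuous, even in each variable, and zero on the boundary. Inside the square,
$$U_a=\arsinh(\tan a\cos b),$$
$$U_b=\int_a^{\pi/2}\frac{\sin\theta\sin b\,d\theta}{\sqrt{1-\sin^2\theta\sin^2b}}=\arsinh(\tan b\cos a).$$
Differentiating again,
$$D^2U=\frac1{\sqrt{1-\sin^2a\sin^2b}}\begin{pmatrix}\cos b/\cos a&-\sin a\sin b\\-\sin a\sin b&\cos a/\cos b\end{pmatrix}.$$
This matrix is positive definite with determinant $1$. Hence $\det D^2\Phi=(4/\pi^3)^2(\pi/2)^4=\pi^{-2}$. The substitution $\tan\theta=\sinh z$ gives
$$U(0,0)=-\int_0^\infty\frac{z\,dz}{\cosh z}=-2G .$$
Finally, $\nabla\Phi=(2/\pi^2)\nabla U$. For $0<a,b<\pi/2$, both $U_a$ and $U_b$ are positive, and $\sinh U_a\sinh U_b=\sin a\sin b<1$.
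\end{proof}

\section{Conclusion}

For central thresholds, and in the ranges of orders treated here, the worst-case strength of bivariate Bonferroni-type bounds is governed on the logarithmic scale by convex functions with Hessian determinant at least $\pi^{-2}$. The available moments restrict the gradient, and sums of two products correspond to separable functions. The optimal function $\Phi$ is not separable, which is why product bounds fall short, and its gradients indicate which moments to use.

The results are asymptotic, and they do not preclude good bounds for particular distributions. We have not treated thresholds near the ends of the range, or three or more sets of events. The inequality (\ref{PR}) is special to the plane, so the latter would need a different argument.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beigel, R., Reingold, N. and Spielman, D. (1995). PP is closed under intersection. \emph{J. Comput. System Sci.} 50.

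Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44.

Bun, M., Mande, N.\,S. and Thaler, J. (2019). Sign-rank can increase under intersection. arXiv:1903.00544.

Cohn, H., Kenyon, R. and Propp, J. (2001). A variational principle for domino tilings. \emph{J. Amer. Math. Soc.} 14.

Ding, Q. and Seneta, E. (2015). Bivariate binomial moments and Bonferroni-type inequalities. arXiv:1511.06640.

Forsberg, M., Passare, M. and Tsikh, A. (2000). Laurent determinants and arrangements of hyperplane amoebas. \emph{Adv. Math.} 151.

Guti\'errez, C.\,E. (2001). \emph{The Monge--Amp\`ere Equation}. Birkh\"auser.

Hoppe, F.\,M. and Seneta, E. (2012). Gumbel's identity, binomial moments, and Bonferroni sums. \emph{Int. Stat. Rev.} 80.

Klivans, A.\,R. and Servedio, R.\,A. (2008). Learning intersections of halfspaces with a margin. \emph{J. Comput. System Sci.} 74.

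Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica} 10.

Mahler, K. (1962). On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.} 37.

Mikhalkin, G. and Rullg{\aa}rd, H. (2001). Amoebas of maximal area. \emph{Int. Math. Res. Not.}; arXiv:math/0010087.

Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.

Passare, M. and Rullg{\aa}rd, H. (2004). Amoebas, Monge--Amp\`ere measures, and triangulations of the Newton polytope. \emph{Duke Math. J.} 121.

Sherstov, A.\,A. (2013). The intersection of two halfspaces has high threshold degree. \emph{SIAM J. Comput.} 42; arXiv:0910.1862.

\endgroup
\end{document}
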